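\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mean}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Global stabilisation of waves of the generalised Kuramoto--Sivashinsky equation using few point actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of point actuators needed to stabilise solutions of the periodic Kuramoto--Sivashinsky equation, with dispersion and an electric field, is studied. In existing global results this number grows with the number of unstable modes. We consider a steady state or travelling wave whose linearisation has no nonzero imaginary eigenvalue, and any decay rate outside a discrete set. We prove that every set of Dirac actuators that stabilises it at this rate from nearby initial data does so from all initial data in $L^2$, by means of a switching state feedback. For such a steady state, the least number of actuators is the largest geometric multiplicity of the eigenvalues that have to be moved. For such a travelling wave, one actuator placed anywhere suffices under a non-resonance condition. The eigenvalue and non-resonance assumptions are removed in two settings. Without the electric field, four Dirac actuators at almost any positions suffice. For all parameter values and every non-constant profile, generic smooth actuators of arbitrarily small support attain the least possible number, which is one for a travelling wave.
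\end{abstract}

\section{Introduction}

The Kuramoto--Sivashinsky (KS) equation, scaled to a $2\pi$-periodic domain,
\begin{equation}\label{KS}
u_t+\nu u_{xxxx}+u_{xx}+uu_x=0,\qquad \nu>0,
\end{equation}
describes long-wave instabilities of falling films and flame fronts. For small $\nu$ its solutions are typically chaotic, and many of its steady states and travelling waves are unstable. Dispersion and a normal electric field (see \cite{TP,GPP}) lead to the generalised equation, whose controlled form is
\begin{equation}\label{gKS}
u_t+\nu u_{xxxx}+\mu\hilb[u_{xxx}]+\delta u_{xxx}+u_{xx}+uu_x=\sum_{i=1}^m b_i(x)f_i(t).
\end{equation}
Here $\mu\ge0$, $\delta\in\RR$ and $\hilb$ is the Hilbert transform. The point actuators $b_i$ are Dirac masses or smooth approximations of them, and they model blowing and suction through the wall. Small disturbances $e^{\ii kx}$ of the flat state grow at the rate
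\begin{equation}\label{rho}
\rho(k)=k^2+\mu|k|^3-\nu k^4 .
\end{equation}
The number $l$ of positive integers with $\rho(k)>0$ tends to infinity as $\nu\to0$ or $\mu\to\infty$.

Armaou and Christofides \cite{AC} studied feedback stabilisation of the flat state. Gomes, Papageorgiou and Pavliotis \cite[Proposition 1]{GPP} treated steady states and travelling waves of \eqref{gKS}, using linear feedback and $m=2l+1$ point actuators. In one of their computations with $2l+1=21$, nineteen actuators worked and seventeen did not. Further developments of this approach can be found in \cite{Gomes,Thompson,Tomlin}. Other methods for large initial data are based on determining parameters \cite{AT,LT}, on oblique projections \cite{RS} or on Fourier mode actuators \cite{Cisse}. In all of them the number of actuators increases with the instability. Whether a fixed number could suffice is left open in \cite{LT} for a reaction--diffusion equation. For \eqref{gKS}, the increase cannot be avoided if the $L^2$-norm of the error is to be a Lyapunov function. Indeed, if $m<2l$, some combination of growing modes of the flat state is orthogonal to all the actuators.

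Far fewer controls are needed for small initial errors. Badra and Takahashi \cite{BT} showed that local stabilisation of an equilibrium of a parabolic system is governed by the Fattorini--Hautus test, and hence by the geometric multiplicities of the eigenvalues. Local rapid stabilisation of the KS equation was obtained with one boundary input, for non-critical parameters, by Coron and L\"u \cite{CL}, and recently with two inputs, for any anti-diffusion coefficient, by Bhan, Krstic and Shi \cite{BKS}. For the Burgers equation, Shirikyan \cite{Shirikyan} proved global stabilisation with a localised control, using a maximum principle that has no counterpart for \eqref{gKS}.

In this work we obtain global stabilisation with the actuator counts of the local theory. Theorem~\ref{main} gives a condition under which local and global exponential stabilisability of a wave are equivalent. Theorems~\ref{dirac} and~\ref{smooth} verify this condition and give the following global results, at any decay rate $\gamma$ outside a discrete set.
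\begin{itemize}
\item Suppose that the linearisation about the wave has no nonzero imaginary eigenvalue. A steady state then needs exactly $m_\gamma$ Dirac actuators, where $m_\gamma$ is the largest geometric multiplicity of an eigenvalue with real part above $-\gamma$. A non-resonant travelling wave needs one.
\item If $\delta\ne0$, one Dirac actuator stabilises the flat state, for all $\nu$ and $\mu$.
\item If $\mu=0$, four Dirac actuators at almost any positions stabilise any given steady state or travelling wave.
\item With generic smooth actuators of arbitrarily small support, every non-constant steady state needs exactly $m_\gamma$ actuators and every non-constant travelling wave needs one.
\end{itemize}
The feedback uses the full state. It is linear near the target and nonlinear away from it.

The proof exploits the fact that an actuator changes the mean of $u$. By Galilean invariance, a fixed actuator in a flow with a large mean is equivalent to one that sweeps rapidly through the domain, and it then acts like a distributed control. We raise the mean, lock the solution onto a fast copy of the wave, and lower the mean slowly. Such an excursion is in the spirit of the return method \cite{Coron} and of the quasi-static deformations of Coron and Tr\'elat \cite{CT}. The averaging effect of a large mean was used for forced equations by Cyranka and Zgliczy\'nski \cite{CZ}, and stabilisation by an actuator that physically moves was studied by Azmi, Kunisch and Rodrigues \cite{AKR}. The main difficulty is that controllability of unstable modes may be lost at resonant speeds as the wave slows down. We overcome it with a shadowing argument in which only the neutral modes have to be controlled.

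Section~\ref{sec:global} contains the construction of the feedback and the proof of Theorem~\ref{main}. The number and placement of the actuators are the subject of Section~\ref{sec:number}, and Section~\ref{sec:conclusions} describes the questions that remain.

\section{Global stabilisation of steady states and travelling waves using feedback controls}\label{sec:global}

Let $\TT=\RR/2\pi\ZZ$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\TT)$, $(u,v)=\int_\TT uv\,dx$ (without conjugation for complex functions), $u=\sum_k\hat u(k)e^{\ii kx}$ and $\mean u=\hat u(0)$. Equation \eqref{gKS} reads
\[
u_t=\A u-uu_x+\sum_{i=1}^m b_if_i,\qquad \A e^{\ii kx}=(\rho(k)+\ii\delta k^3)e^{\ii kx}.
\]
Each actuator $b_i$ is a probability measure on $\TT$, and hence belongs to $H^{-1}$. We put $F=(f_1,\dots,f_m)$ and
\[
(B_ip)(y)=\int_\TT p(x+y)\,db_i(x),\qquad \beta_i(k)=\int_\TT e^{\ii kx}\,db_i(x),
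\]
so that $B_i$ is the Fourier multiplier with symbol $\beta_i$.

Sobolev embedding and interpolation give $|((wv)_x,v)|\le C\|w\|\|v\|\|v\|_{H^2}$. Therefore
\begin{equation}\label{coercive}
(\A v,v)-((wv)_x,v)\le-\frac\nu2\|v_{xx}\|^2+C_R\|v\|^2\qquad\text{if }\|w\|\le R.
\end{equation}
We also have $(vv_x,v)=0$ and $\|(vw)_x\|_{H^{-2}}\le C\|v\|\|w\|$. If $v_t=\A v-(wv)_x-\sigma vv_x+g$, with $\sigma\in\{0,1\}$ and $\|w(t)\|\le R$, then Gronwall's inequality yields
\begin{equation}\label{energy}
\sup_{0\le t\le T}\|v(t)\|\le C(R,T)\big(\|v(0)\|+\|g\|_{L^2(0,T;H^{-2})}\big).
\end{equation}
With these estimates the usual Galerkin method \cite{Temam} shows that, for $u(0)=u_0\in L^2$ and $F\in L^2(0,T;\RR^m)$, equation \eqref{gKS} has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^2)$. The same is true if bounded linear functionals of $u(t)\in L^2$ are added to the $f_i$.

Fix a smooth real steady state $\phi$ of the uncontrolled equation, so that $\A\phi=\phi\phi'$. Its mean is arbitrary. For all $s$ and $\xi$, the function $s+\phi(x-\xi-st)$ is also a solution. Our target is
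\begin{equation}\label{target}
\bar u(x,t)=c+\phi(x-ct).
\end{equation}
Every steady state ($c=0$) and every travelling wave ($c\ne0$) has this form. We set $\tau_s=2\pi/|s|$ for $s\ne0$ and $\tau_0=1$, so that $\bar u$ is $\tau_c$-periodic in time.

The linearisation about $\phi$ and its adjoint are
\[
Lv=\A v-(\phi v)',\qquad L^*p=\A^*p+\phi p' .
\]
They are lower order perturbations of $-\nu\partial_x^4$. Hence they have compact resolvents, have the same spectrum, and generate analytic semigroups. Let $E_\lambda=\ker(L^*-\lambda)$. Let $\Lambda_0$ be the set of eigenvalues on the imaginary axis and, for $\gamma>0$, let $\Lambda_\gamma$ be the set of eigenvalues with $\Re\lambda>-\gamma$. These sets are finite, and they contain $0$ because $L^*1=0$. We call $\gamma>0$ \emph{admissible} if no eigenvalue has real part $-\gamma$. This excludes only a discrete set.

\begin{defn}\label{def:stab}
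The actuators stabilise $\bar u$ \emph{locally} at rate $\gamma$ if there is a constant $C$ such that, for every $u_0$ in an $L^2$-neighbourhood of $\bar u(0)$, some control $F\in L^2_{\rm loc}$ gives
\[
\|u(t)-\bar u(t)\|\le Ce^{-\gamma t}\|u_0-\bar u(0)\|,\qquad t\ge0 .
\]
They stabilise $\bar u$ \emph{globally} at rate $\gamma$ if there are a causal state feedback and a constant $C$ such that, for every $u_0\in L^2$,
\begin{equation}\label{decay}
\|u(t)-\bar u(t)\|+\|F\|_{L^2(t,\infty)}\le Ce^{-\gamma t}\|u_0-\bar u(0)\|,\qquad t\ge0 .
\end{equation}
\end{defn}

The next definition is the Fattorini--Hautus test for actuators that move relative to the wave.

\begin{defn}\label{def:D}
Let $\Lambda$ be a finite set of eigenvalues. Condition $D(\Lambda,0)$ holds if, for each $\lambda\in\Lambda$, the only $p\in E_\lambda$ with $\int p\,db_i=0$ for all $i$ is $p=0$.

For $s\ne0$, a \emph{resonant family} at speed $s$ consists of eigenvalues $\lambda_j=\lambda+\ii n_js$, $1\le j\le J$, where $J\ge1$, $\lambda\in\mathbb C$ and the $n_j$ are distinct integers. Condition $D(\Lambda,s)$ holds if, for each such family in $\Lambda$, the only $p_j\in E_{\lambda_j}$ with
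\begin{equation}\label{invisible}
\sum_{j=1}^J e^{\ii n_jy}(B_ip_j)(y)=0\qquad\text{for all }y\in\TT,\ i=1,\dots,m,
\end{equation}
are $p_1=\dots=p_J=0$.
\end{defn}

The passage from local to global stabilisation requires the following hypothesis.
\begin{itemize}
\item[(G)] We have $\beta_1(k)\ne0$ for all $k\in\ZZ$. Moreover, there is an open half-line $\mathcal S\subset\RR\setminus\{0\}$ with endpoint $c$ such that $D(\Lambda_0,s)$ holds for all $s\in\mathcal S$.
\end{itemize}
For example, (G) holds if $b_1$ is a Dirac mass and $\Lambda_0=\{0\}$, since then $J=1$ in \eqref{invisible} and $B_1$ is a translation.

\begin{thm}\label{main}
Let $\nu>0$, $\mu\ge0$ and $\delta\in\RR$. Let $\bar u$ be given by \eqref{target}, let $\gamma$ be admissible, and assume {\rm(G)}. Then the following are equivalent:
\begin{itemize}
\item[\rm(i)] the actuators stabilise $\bar u$ locally at rate $\gamma$;
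\item[\rm(ii)] condition $D(\Lambda_\gamma,c)$ holds;
\item[\rm(iii)] the actuators stabilise $\bar u$ globally at rate $\gamma$.
\end{itemize}
The implication {\rm(i)}$\Rightarrow${\rm(ii)} does not require {\rm(G)}.
\end{thm}

The feedback in (iii) switches between three modes at discrete times. We construct its ingredients first, and prove the theorem in Section~\ref{sec:proof}.

\subsection{Control near a wave}

The substitution $u(x,t)=s+\phi(y)+V(y,t)$, $y=x-\xi-st$, turns \eqref{gKS} into
\begin{equation}\label{frame}
V_t=LV-VV_y+\sum_{i=1}^m f_i(t)\,b_i(\cdot+\xi+st).
\end{equation}
The speed $s$ enters only through the positions of the actuators. For fixed $T>0$ we write
\begin{equation}\label{map}
V(T)=e^{TL}V(0)+\B_{s,\xi}F+\mathcal N_{s,\xi}(V(0),F),
\end{equation}
where the first two terms give the solution of \eqref{frame} without $VV_y$. By \eqref{energy} and the continuity of translations in $H^{-2}$, the operator $\B_{s,\xi}:L^2(0,T;\RR^m)\to L^2$ depends continuously on $(s,\xi)$ in norm.

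The remainder satisfies $\mathcal N_{s,\xi}(0,0)=0$ and, uniformly in $(s,\xi)$,
\begin{equation}\label{lip}
\mathcal N_{s,\xi}\ \text{ is $C\vartheta$-Lipschitz on }\ \{\|V(0)\|+\|F\|_{L^2(0,T)}\le\vartheta\},\qquad 0<\vartheta\le1 .
\end{equation}
To see this, let $V$ and $\tilde V$ be solutions with data in this ball. By \eqref{energy} both are bounded by $C\vartheta$, and $\|V-\tilde V\|$ is at most $C$ times the difference of the data. The difference of the remainders solves the linear equation with zero initial value and source $-\frac12((V+\tilde V)(V-\tilde V))_y$. A further application of \eqref{energy} gives \eqref{lip}.

\begin{prop}\label{onto}
Let $\Lambda$ be a finite set of eigenvalues that is closed under conjugation. Let $P$ be the corresponding spectral projection of $L$, and let $d$ be its rank. Assume $D(\Lambda,s)$, and take $\xi=0$ if $s=0$. If $T\ge d\tau_s$, then $P\B_{s,\xi}$ maps onto the range of $P$.
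\end{prop}

\begin{proof}
Let $X$ be the $d$-dimensional sum of the generalised eigenspaces of $L^*$ associated with $\Lambda$. For $q\in X$ put
\[
o_i(\tau;q)=(B_ie^{\tau L^*}q)(\theta+s\tau),\qquad\theta=-\xi-sT .
\]
By duality, $(P\B_{s,\xi}F,q)=\sum_i\int_0^Tf_i(t)\,o_i(T-t;q)\,dt$. If the assertion fails, there is therefore a nonzero $q\in X$ for which all the $o_i$ vanish on $[0,T]$.

With $\mathcal M=e^{\tau_sL^*}|_X$ we have $o_i(\tau+\tau_s;q)=o_i(\tau;\mathcal Mq)$. The Cayley--Hamilton theorem then shows that the $o_i(\cdot\,;q)$ vanish on $[0,\infty)$. The elements of $X$ with this property thus form a nonzero $\mathcal M$-invariant subspace $X'$.

If $s=0$, then $X'$ is invariant under $e^{\tau L^*}$ for all $\tau\ge0$. It contains an eigenfunction of $L^*$, which contradicts $D(\Lambda,0)$. If $s\ne0$, then $X'$ contains an eigenvector of $\mathcal M$. By the Jordan decomposition, this eigenvector is a sum of eigenfunctions $p_j\in E_{\lambda_j}$ for which the numbers $e^{\lambda_j\tau_s}$ coincide. Thus $\lambda_j=\lambda+\ii n_js$ is a resonant family. With $y=\theta+s\tau$ we find
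\[
0=e^{\lambda\tau}\sum_je^{\ii n_jy}\,B_i\big(e^{-\ii n_j\theta}p_j\big)(y)\qquad\text{for all }\tau\ge0\text{ and all }i,
\]
which contradicts $D(\Lambda,s)$.
\end{proof}

The local result follows by the standard spectral splitting; compare \cite{BT}.

\begin{prop}\label{local}
Let $\gamma$ be admissible and assume $D(\Lambda_\gamma,c)$. There exist $T_1\in\tau_c\NN$, $\varepsilon>0$ and a bounded linear map $K:L^2\to L^2(0,T_1;\RR^m)$ such that, if $\|u_0-\bar u(0)\|\le\varepsilon$ and $F=K(u_0-\bar u(0))$, then
\[
\|u(T_1)-\bar u(T_1)\|\le e^{-\gamma T_1}\|u_0-\bar u(0)\| .
\]
\end{prop}

\begin{proof}
Apply Proposition~\ref{onto} with $\Lambda=\Lambda_\gamma$, $s=c$ and $\xi=0$. We can choose $F$ on $(0,T)$, as a bounded linear function of $V(0)$, so that $P(e^{TL}V(0)+\B_{c,0}F)=0$. Put $F=0$ after time $T$. On $\ker P$ the semigroup decays at some rate $\gamma'>\gamma$. For large $T_1\in\tau_c\NN$, the linear solution at time $T_1$ therefore has norm at most $\frac12e^{-\gamma T_1}\|V(0)\|$. By \eqref{lip} on $[0,T_1]$, the remainder is at most $C\|V(0)\|^2$, and it suffices to take $\varepsilon$ small.
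\end{proof}

\subsection{Control at large mean}

We first bring the solution into a ball centred at a given constant $U$. It is essential that the radius does not depend on $U$. The proof is the background flow method with a moving gauge function \cite{CEES,Goodman}.

\begin{prop}\label{absorb}
Given $\gamma>0$, there are constants $C_0$ and $R_0$ such that, for all $U\in\RR$ and $u_0\in L^2$, the feedback
\begin{equation}\label{meanlaw}
f_1=-2\pi\gamma(\mean u-U),\qquad f_2=\dots=f_m=0,
\end{equation}
gives $\|u(t)-U\|\le C_0e^{-\gamma t}\|u_0-U\|+R_0$ and $|f_1(t)|\le C_0e^{-\gamma t}\|u_0-U\|$.
\end{prop}

\begin{proof}
Since $\frac d{dt}\mean u=f_1/2\pi$, we have $\mean u-U=e^{-\gamma t}(\mean{u_0}-U)$. This gives the bound on $f_1$.

Let $\Gamma\ge1$, and let $\eta$ be a smooth probability density supported in an arc of length $1/(2\pi\Gamma)$. The oscillation of $v$ on this arc is at most $(2\pi\Gamma)^{-1/2}\|v_x\|$, so
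\begin{equation}\label{variance}
2\pi\Gamma\int\eta v^2\,dx\le2\pi\Gamma(\eta,v)^2+\|v_x\|^2 .
\end{equation}
Let $\Phi$ be the periodic function of zero mean with $\Phi'=2\Gamma(1-2\pi\eta)$. From now on $\Phi$ and $\eta$ are evaluated at $x-a(t)$, and we set
\[
v=u-\mean u-\Phi,\qquad \dot a=\mean u+\tfrac12(\eta,v),\qquad a(0)=0 .
\]
The equation for $a$ has a right-hand side that is continuous in $t$, and smooth and periodic in $a$. It therefore has a global solution. The function $v$ has zero mean and satisfies
\[
v_t+\mean uv_x=\A v-vv_x-(\Phi v)_x+\tfrac12(\eta,v)\Phi'+h+f_1\Big(b_1-\frac1{2\pi}\Big),\qquad h=\A\Phi-\Phi\Phi' .
\]
We have $-((\Phi v)_x,v)=-\Gamma\|v\|^2+2\pi\Gamma\int\eta v^2\,dx$ and $(\Phi',v)=-4\pi\Gamma(\eta,v)$. By \eqref{variance} and \eqref{coercive},
\begin{align*}
\frac12\frac d{dt}\|v\|^2&\le(\A v,v)+\|v_x\|^2-\Gamma\|v\|^2+\|h\|\|v\|+|f_1|\|v\|_\infty\\
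&\le(C_1-\Gamma)\|v\|^2+\|h\|^2+f_1^2,
\end{align*}
where $C_1\ge1$ depends only on $\nu$ and $\mu$. Take $\Gamma=C_1+2\gamma$. The norms $\|h\|$ and $\|\Phi\|$ are independent of $t$ and $U$, so Gronwall's inequality completes the proof.
\end{proof}

When $|U|$ is large, one actuator synchronises any two solutions in such a ball.

\begin{prop}\label{sync}
Assume that $\beta_1(k)\ne0$ for all $k$, and let $R>0$. There exist $\kappa$, $M$ and $U_0$ with the following property. Let $|U|\ge U_0$, and let $z$ solve \eqref{gKS} on an interval $[0,T']$ with a control $F^z$ and with $\|z(t)-U\|\le R$. If $\|u_0-U\|\le R$ and
\begin{equation}\label{synclaw}
F=F^z-(\kappa Y,0,\dots,0),\qquad Y=\sum_{|k|\le M}\beta_1(k)\big(\hat u(k)-\hat z(k)\big),
\end{equation}
then $\|u(t)-z(t)\|\le4Re^{-t}$ on $[0,T']$.
\end{prop}

\begin{proof}
With $v=u-z$ and $w=z-U$ we have
\begin{equation}\label{error}
v_t+Uv_x=\A v-(wv)_x-vv_x-\kappa Yb_1 .
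\end{equation}
Write $\int v\,db_1=Y+\tilde Y$. Since $|\beta_1|\le1$, the Cauchy--Schwarz inequality gives $\tilde Y^2\le M^{-3}\|v_{xx}\|^2$. Choose $N$, then $\kappa$, and then $M\ge N$, so that
\[
\frac{\nu N^4}4\ge C_R+3,\qquad\frac\kappa2\min_{|k|\le N}|\beta_1(k)|^2\ge2\pi(C_R+3),\qquad\frac\kappa{M^3}\le\frac\nu2 .
\]
From \eqref{coercive} and $-Y(Y+\tilde Y)\le\frac12(\tilde Y^2-Y^2)$ we obtain
\[
\frac12\frac d{dt}\|v\|^2\le-\frac\nu4\|v_{xx}\|^2+C_R\|v\|^2-\frac\kappa2Y^2 .
\]
Put $a_k=\beta_1(k)\hat v(k)$, and define the real quadratic forms
\[
S=\sum_{j\ne k}a_j\overline{a_k},\qquad Q=\sum_{j\ne k}\frac{a_j\overline{a_k}}{\ii(j-k)},
\]
where the sums are over $|j|,|k|\le M$. Then $Y^2=\sum_{|k|\le M}|a_k|^2+S$. We use the diagonal terms for $|k|\le N$ and the dissipation for $|k|>N$, and find
\[
\frac d{dt}\|v\|^2\le-6\|v\|^2-\kappa S .
\]
By \eqref{error}, $\dot a_k=-\ii kUa_k+O(\|v\|+\|v\|^2)$ for $|k|\le M$, with a constant independent of $U$. Hence $\dot Q=-US+O(\|v\|^2+\|v\|^3)$. The modified energy $\mathcal E=\|v\|^2-\kappa Q/U$ therefore satisfies
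\[
\dot{\mathcal E}\le-6\|v\|^2+\frac C{|U|}(1+\|v\|)\|v\|^2 .
\]
If $U_0$ is large, then $\frac12\|v\|^2\le\mathcal E\le2\|v\|^2$, and $\dot{\mathcal E}\le-2\mathcal E$ as long as $\|v\|\le5R$. During this time $\|v(t)\|\le2e^{-t}\|v(0)\|\le4Re^{-t}$, so the value $5R$ is never reached.
\end{proof}

\subsection{Slowing the wave down}

We now construct a controlled solution that stays close to the profile $\phi$ while its speed changes by a large amount. The controls act on the neutral modes. The remaining modes are treated as in the shadowing lemma \cite{Palmer}, and the unstable ones are solved for backwards in time.

\begin{prop}\label{shadow}
Let $I\subset\RR\setminus\{0\}$ be a compact interval such that $D(\Lambda_0,s)$ holds for all $s\in I$. There is $T\in\tau_c\NN$ such that, for every $r>0$, some $\alpha>0$ has the following property. Let $n\ge1$, let $s_0,\dots,s_n\in I$ satisfy $|s_{k+1}-s_k|\le\alpha$, and let $\xi_{k+1}=\xi_k+s_kT$. Then \eqref{gKS} has a solution $z$ on $[0,nT]$, with some control $F^z\in L^2(0,nT;\RR^m)$, such that
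\begin{equation}\label{close}
\|z(kT+t)-s_k-\phi(\cdot-\xi_k-s_kt)\|\le r\qquad\text{for }0\le t<T,\ kT+t\le nT .
\end{equation}
\end{prop}

\begin{proof}
Let $P_-$, $P_0$ and $P_+$ be the spectral projections of $L$ for $\Re\lambda<0$, $\Re\lambda=0$ and $\Re\lambda>0$. Choose $T\in\tau_c\NN$ with $T\ge\tau_s\operatorname{rank}P_0$ for all $s\in I$, and put $A=e^{TL}$. By Proposition~\ref{onto}, each $P_0\B_{s,\xi}$ maps onto the range of $P_0$. These maps depend continuously on $(s,\xi)$ in the compact set $I\times\TT$, so they have uniformly bounded right inverses. We write $\B_k$, $\mathcal N_k$ and $\mathcal R_k$ for $\B_{s,\xi}$, $\mathcal N_{s,\xi}$ and the right inverse at $(s_k,\xi_k)$.

We seek $z(kT)=s_k+(\phi+V_k)(\cdot-\xi_k)$, with control $F_k$ on the $k$th time interval. By \eqref{map}, the pieces join up if and only if
\begin{equation}\label{recursion}
V_{k+1}=AV_k+\B_kF_k+G_k,\qquad0\le k<n,
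\end{equation}
where
\begin{equation}\label{source}
G_k=\mathcal N_k(V_k,F_k)+s_k-s_{k+1}.
\end{equation}
For an arbitrary sequence $(G_k)$ in $L^2$, set $F_k=-\mathcal R_kP_0G_k$ and $g_k=G_k+\B_kF_k$. Then $P_0g_k=0$, and \eqref{recursion} is solved by
\[
V_k=\sum_{j=0}^{k-1}A^{k-1-j}P_-g_j-\sum_{j=k}^{n-1}A^{k-1-j}P_+g_j .
\]
The negative powers of $A$ are taken on the range of $P_+$. Both sums are dominated by geometric series. This linear solution operator therefore satisfies
\[
\max_k\|V_k\|+\max_k\|F_k\|_{L^2(0,T)}\le C_2\max_k\|G_k\|,
\]
with $C_2$ independent of $n$, $(s_k)$ and $(\xi_k)$.

Compose it with \eqref{source}. Let $C$ be the constant in \eqref{lip}, and choose $\vartheta\le1$ and $\alpha$ with $C_2C\vartheta\le\frac12$ and $C_2\sqrt{2\pi}\,\alpha\le\vartheta/2$. The composition is then a contraction of the ball of radius $\vartheta$ into itself, and its fixed point defines $z$. By \eqref{energy}, the left-hand side of \eqref{close} is at most a fixed multiple of $\vartheta$. This is at most $r$ if $\vartheta$ is chosen small enough.
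\end{proof}

\subsection{The feedback law}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (iii) implies (i).

\smallskip
\emph{{\rm(i)} implies {\rm(ii)}.} Suppose that (i) holds and (ii) fails. Take eigenfunctions $p_j\in E_{\lambda_j}$ that violate $D(\Lambda_\gamma,c)$; there is only one if $c=0$. The $\lambda_j$ have a common real part $\sigma>-\gamma$, and $p=\sum_jp_j\ne0$. In the frame \eqref{frame} with $s=c$ and $\xi=0$, put $W(t)=\sum_je^{-\lambda_jt}(V(t),p_j)$. The coefficient of $f_i$ in $\dot W$ is $\sum_je^{-\lambda_jt}(B_ip_j)(-ct)$, which vanishes by the choice of the $p_j$. Hence
\[
\dot W=\frac12\sum_je^{-\lambda_jt}(V^2,p_j') .
\]
By (i), $W(t)\to0$ and $|\dot W|\le Ce^{-(\sigma+2\gamma)t}\|V(0)\|^2$. Integration gives $|(V(0),p)|\le C\|V(0)\|^2$ for all small real $V(0)$. This forces $p=0$, a contradiction.

\smallskip
\emph{{\rm(ii)} implies {\rm(iii)}.} We fix the constants in the following order. Take $T_1$, $\varepsilon$ and $K$ from Proposition~\ref{local}, and $R_0$ from Proposition~\ref{absorb}. Put $R=\max(2R_0,\|\phi\|+1)$, and take $\kappa$, $M$ and $U_0$ from Proposition~\ref{sync}. Choose $U\in\mathcal S$ with $|U|\ge U_0$, and $s_*\in\mathcal S$ between $c$ and $U$ with $\sqrt{2\pi}\,|s_*-c|\le\varepsilon/4$. Apply Proposition~\ref{shadow} to the interval with endpoints $s_*$ and $U$, with $r=\min(1,\varepsilon/4)$. This gives $T$ and $\alpha$. Fix a positive integer $n_2\ge|U-s_*|/\alpha$.

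Let $n=n_1+n_2$, where $n_1$ is still to be chosen. Put $s_k=U$ for $k\le n_1$, and let $s_k$ then pass to $s_n=s_*$ in equal steps. Choose $\xi_0$ so that $\xi_n=0$. The solution $z$ given by Proposition~\ref{shadow} satisfies
\[
\|z(t)-U\|\le R\ \text{ on }[0,n_1T],\qquad\|z(t)\|\le R+\sqrt{2\pi}\,|U|\ \text{ on }[0,nT],
\]
and $\|z(nT)-c-\phi\|\le\varepsilon/2$.

Suppose that $\|u_0-U\|\le R$. Apply \eqref{synclaw} on $[0,n_1T]$, and $F=F^z$ on $[n_1T,nT]$. By Proposition~\ref{sync} and \eqref{energy},
\[
\|u(nT)-z(nT)\|\le C\big(R+\sqrt{2\pi}\,|U|,\,n_2T\big)\,4Re^{-n_1T}.
\]
The constant does not depend on $n_1$, so we can fix $n_1$ such that the right-hand side is at most $\varepsilon/2$. With $T_2=nT$ we then have $\|u(T_2)-c-\phi\|\le\varepsilon$. The state and the $L^2(0,T_2)$-norm of the control are bounded uniformly in $u_0$. We call this control the \emph{transfer control}.

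We can now define the feedback. The first decision time is $0$. At a decision time $t'$ the controller selects the first applicable mode in the following list, and the end of that mode is the next decision time.
\begin{enumerate}
\item If $\|u(t')-c-\phi\|\le\varepsilon$, apply $K(u(t')-c-\phi)$ for a time $T_1$.
\item If $\|u(t')-U\|\le R$, apply the transfer control for a time $T_2$.
\item Otherwise apply \eqref{meanlaw} for a time $\tau_c$.
\end{enumerate}
All decision times are multiples of $\tau_c$. Hence $\bar u(t')=c+\phi$, and the closed loop has a unique global solution.

Let $e_0=\|u_0-\bar u(0)\|$. If $e_0\le\varepsilon$, the controller stays in mode 1, and \eqref{decay} follows from Proposition~\ref{local} and \eqref{energy}.

If $e_0>\varepsilon$, then $1+\|u_0-U\|\le Ce_0$. By Proposition~\ref{absorb} there is a first decision time $t_1$ at which mode 3 is not selected. Either $t_1=0$, or $\|u(t_1-\tau_c)-U\|>R$ and hence
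\[
R/2\le C_0e^{-\gamma(t_1-\tau_c)}\|u_0-U\| .
\]
In both cases $e^{\gamma t_1}\le Ce_0$. Mode 1 is entered at a time $t_2\le t_1+T_2$ and is never left. Thus
\begin{equation}\label{time}
1\le Ce_0e^{-\gamma t}\qquad\text{for }0\le t\le t_2 .
\end{equation}
For $t\ge t_2$, the left-hand side of \eqref{decay} is at most $C\varepsilon e^{-\gamma(t-t_2)}$. For $t\le t_2$ it is at most $Ce_0e^{-\gamma t}+C$, by Proposition~\ref{absorb} and the bounds for modes 1 and 2. Together with \eqref{time}, these estimates give \eqref{decay}.
\end{proof}

\begin{remark}\label{rmk:approach}
Modes 2 and 3 use only {\rm(G)}, and they can be constructed for any $\varepsilon>0$. In particular, if $\Lambda_0=\{0\}$, a single Dirac actuator at any position brings every solution arbitrarily close to $\bar u$ at some time, whatever the multiplicities and resonances of the other eigenvalues. Further actuators are needed only to hold the solution there.
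\end{remark}

\begin{remark}
The necessity of {\rm(ii)} refers to estimates that are linear in the initial error, as in Definition~\ref{def:stab}. The lower bounds on the number of actuators in the next section are meant in this sense.
\end{remark}

\section{Number and placement of the control actuators}\label{sec:number}

We now verify the conditions of Theorem~\ref{main}. Put
\[
m_\gamma=\max_{\lambda\in\Lambda_\gamma}\dim E_\lambda .
\]
Condition $D(\Lambda_\gamma,0)$ requires $m\ge m_\gamma$, so fewer actuators cannot stabilise a steady state even locally. If $\mu=0$, then $L^*p=\lambda p$ is an ordinary differential equation of order four, and $m_\gamma\le4$.

\begin{prop}\label{analytic}
The eigenfunctions of $L^*$ are real analytic. If $m\ge m_\gamma$, then Dirac actuators at $x_1,\dots,x_m$ satisfy $D(\Lambda_\gamma,0)$ for almost every $(x_1,\dots,x_m)\in\TT^m$.
\end{prop}

\begin{proof}
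Let $p$ be an eigenfunction, which is smooth by elliptic regularity, and let $g$ be either $\phi$ or $p'$. Since $\rho(k)\sim-\nu k^4$, the equations for $\phi$ and $p$ give
\[
|k||\hat g(k)|\le C|\hat g(k)|+C\big(|\hat\phi|*|\hat g|\big)(k).
\]
The moments $M_n(g)=\sum_k|k|^n|\hat g(k)|$ therefore satisfy
\[
M_{n+1}(g)\le CM_n(g)+C\sum_{j=0}^n\binom njM_j(\phi)M_{n-j}(g).
\]
Let $a$ solve $\dot a=Ca+Ca^2$ with $a(0)=\max(M_0(\phi),M_0(p'))$. By induction, $M_n(g)\le a^{(n)}(0)$. Since $a$ is analytic near $0$, the function $g$ is analytic.

If $p_1,\dots,p_d$ is a basis of $E_\lambda$, then $\det(p_j(x_i))_{i,j\le d}$ is analytic and, by linear independence, not identically zero. Its zero set has measure zero.
\end{proof}

\subsection{Dirac actuators}

\begin{thm}\label{dirac}
Let $\nu>0$, $\mu\ge0$ and $\delta\in\RR$. Let $\bar u$ be given by \eqref{target}, let $\gamma$ be admissible, and let the actuators be Dirac masses. Stabilisation is understood at rate $\gamma$.
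\begin{itemize}
\item[\rm(a)] Suppose that $L$ has no nonzero imaginary eigenvalue. Then any actuators that stabilise $\bar u$ locally also stabilise it globally. If $c=0$, the least number that does so is $m_\gamma$, and almost any $m_\gamma$ positions can be used. If $c\ne0$ and no two distinct elements of $\Lambda_\gamma$ differ by an element of $\ii c\ZZ$, one actuator at any position stabilises $\bar u$ globally.
\item[\rm(b)] Let $\phi=0$ and $c=0$. Any actuators that stabilise $\bar u=0$ locally also stabilise it globally, and the least number is $m_\gamma\le4$. If $\delta\ne0$, one actuator at any position suffices.
\item[\rm(c)] Let $\mu=0$, with no assumption on $\phi$ or $c$. Four actuators stabilise $\bar u$ globally for almost every choice of their positions. For $\nu=1/5$, $\delta=0$ and $\bar u=0$, three do not suffice.
\end{itemize}
\end{thm}

\begin{proof}
In all three cases $|\beta_1(k)|=1$.

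(a) Hypothesis (G) holds, as noted before Theorem~\ref{main}. For $c=0$ we apply Proposition~\ref{analytic}. For $c\ne0$, every resonant family in $\Lambda_\gamma$ at speed $c$ has $J=1$, so $D(\Lambda_\gamma,c)$ holds.

(b) The space $E_\lambda$ is spanned by the functions $e^{\ii ky}$ with $\rho(k)-\ii\delta k^3=\lambda$. Choose the half-line $\mathcal S$ so that $s\delta\le0$ on it. Let $\lambda_j=\lambda+\ii n_js$ be a resonant family with $s\in\mathcal S$. A mode $e^{\ii ky}$ of $p_j$ contributes to \eqref{invisible} at the frequency
\[
k+n_j=k-\frac{\delta k^3+\Im\lambda}s .
\]
This is strictly increasing in $k$, so no cancellation is possible, and (G) holds. On $[0,\infty)$ the function $\rho$ first increases and then decreases. It therefore takes each value at most four times on $\ZZ$, and $m_\gamma\le4$. Proposition~\ref{analytic} gives the count. If $\delta\ne0$, each $E_\lambda$ is spanned by one exponential, which has no zeros.

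(c) Fix a resonant family $\lambda_j=\lambda+\ii n_js$ with $s\ne0$. For $p=(p_j)\in\bigoplus_jE_{\lambda_j}$ put
\[
\Theta_p(x,y)=\sum_je^{\ii n_jy}p_j(x+y).
\]
Condition \eqref{invisible} says that $\Theta_p(x_i,\cdot)=0$ for $i=1,\dots,4$. The Gram determinant of the linear map $p\mapsto(\Theta_p(x_i,\cdot))_{i\le4}\in(L^2)^4$ is analytic in $(x_1,\dots,x_4)$.

Suppose that it vanishes identically. Take unit vectors in the kernel for the positions $0,h,2h,3h$, and let $h\to0$ along a sequence on which they converge to some $p\ne0$. Passing to the limit in the divided differences, we see that $\Theta=\Theta_p$ satisfies $\partial_x^a\Theta(0,\cdot)=0$ for $0\le a\le3$. The eigenvalue equations give
\[
-\nu\Theta_{xxxx}+\delta\Theta_{xxx}-\Theta_{xx}+\phi(x+y)\Theta_x=\lambda\Theta+s(\Theta_y-\Theta_x).
\]
By repeated differentiation in $x$, we obtain $\partial_x^a\Theta(0,\cdot)=0$ for all $a$. Hence $\Theta=0$ by analyticity. The expression $\Theta(x,y-x)=\sum_je^{-\ii n_jx}e^{\ii n_jy}p_j(y)$ has distinct frequencies in $x$, so every $p_j$ vanishes. This is a contradiction.

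The determinant is thus nonzero almost everywhere. There are only countably many choices of the $\lambda_j$ and $n_j$. For almost all positions, therefore, $D(\Lambda,s)$ holds for all finite $\Lambda$ and all $s\ne0$. Condition $D(\Lambda_\gamma,0)$ holds almost everywhere by Proposition~\ref{analytic}, and Theorem~\ref{main} applies. Finally, for $\nu=1/5$ and $\mu=\delta=0$ we have $\rho(\pm1)=\rho(\pm2)=4/5$, so $m_\gamma=4$ for the flat state.
\end{proof}

\begin{remark}
The first assumption in {\rm(a)} excludes only waves with a neutral oscillatory mode, as at a Hopf bifurcation. It allows any number of unstable eigenvalues, and a zero eigenvalue of any multiplicity. For example, it holds for the small-amplitude waves that bifurcate where $\rho(k)=0$ for an integer $k\ge1$. There $\phi$ is close to the constant $\delta k^2$, three eigenvalues lie near $0$, and the others stay away from the imaginary axis. Two of the three equal $0$, because $L\phi'=0$ and $L1=-\phi'$, and so the third is real.
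\end{remark}

\subsection{Smooth approximations of Dirac actuators}

All resonances can be removed by giving the actuator a generic shape. For a closed arc $\omega\subset\TT$ of positive length, let $\mathcal P(\omega)$ be the set of smooth probability densities supported in $\omega$. It is a closed convex subset of $C^\infty(\TT)$, so its residual subsets are dense.

\begin{thm}\label{smooth}
Let $\nu>0$, $\mu\ge0$ and $\delta\in\RR$. Let $\bar u$ be given by \eqref{target} with $\phi$ non-constant, and let $\gamma$ be admissible. Put $m=1$ if $c\ne0$ and $m=m_\gamma$ if $c=0$. For any closed arcs $\omega_1,\dots,\omega_m$ of positive length, all $(b_1,\dots,b_m)$ in a residual subset of $\prod_i\mathcal P(\omega_i)$ stabilise $\bar u$ globally at rate $\gamma$. Fewer actuators cannot stabilise $\bar u$ at this rate, even locally.
\end{thm}

The proof rests on the following algebraic statement.

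\begin{prop}\label{algebra}
Let $\phi$ be non-constant. Let $\lambda_1,\dots,\lambda_J$ be distinct eigenvalues with the same real part, and let $n_1,\dots,n_J$ be distinct integers. There is a sequence $\beta:\ZZ\to\mathbb C$ for which the map
\[
\mathcal G_\beta:\ (p_j)\longmapsto\Big(\sum_j\beta(k-n_j)\,\hat p_j(k-n_j)\Big)_{k\in\ZZ}
\]
is injective on $\bigoplus_jE_{\lambda_j}$.
\end{prop}

\begin{proof}
Let $E_j^0$ be the space of trigonometric polynomials in $E_{\lambda_j}$. Choose $k_0$ so that all their frequencies lie in $[-k_0,k_0]$.

\smallskip
\emph{Step 1: polynomial eigenfunctions.} Suppose that some $E_j^0$ contains a non-constant $p$. From $\phi p'=\lambda_jp-\A^*p$ we see that $\phi(y)=\psi(e^{\ii y})$, where $\psi(\zeta)$ is rational and has no poles on $|\zeta|=1$. Integration of the steady equation gives
\begin{equation}\label{integrated}
-\nu\phi'''-\mu\hilb[\phi'']-\delta\phi''-\phi'=\tfrac12\big(\phi^2-\mean{\phi^2}\big).
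\end{equation}
By partial fractions, the positive and negative frequency parts $\psi_\pm$ of $\psi$ are rational, and $\psi_-(\infty)=0$. In the variable $\zeta$, the derivative is $\ii\zeta\partial_\zeta$ and $\hilb[\phi]$ is $-\ii(\psi_+-\psi_-)$. Thus \eqref{integrated} is an identity between rational functions.

If $\psi$ had a pole of order $d\ge1$ at infinity, the right-hand side would have a pole of order $2d$, and the left-hand side one of order at most $d$. So $a=\psi(\infty)$ is finite. The left-hand side then vanishes at infinity, which gives $a^2=\mean{\phi^2}>0$. Hence $a$ is real. Since $\phi$ is real, $\psi(0)=\overline{\psi(\infty)}=a$.

Let $k^+$ and $k^-$ be the highest and lowest frequencies of $p$. They are distinct, since otherwise $\phi$ would be constant. Comparing the leading terms of the eigenvalue equation at $\zeta=\infty$ and at $\zeta=0$, we find
\begin{equation}\label{ends}
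\lambda_j=\chi(k^+)=\chi(k^-),\qquad\chi(k)=\rho(k)-\ii\delta k^3+\ii ak .
\end{equation}

\smallskip
\emph{Step 2: injectivity on $\bigoplus_jE_j^0$.} If at most one $E_j^0$ is nonzero, take $\beta=1$ on $[-k_0,k_0]$. This covers the case in which all the $E_j^0$ consist of constants, because constants belong to the eigenvalue $0$. It also covers the case $\Re\lambda_j=0$. Indeed, the real zeros of $\rho$ are $0$ and one pair $\pm k_c$. Since $\chi(0)=0$ and $\chi(-k)=\overline{\chi(k)}$, relation \eqref{ends} then forces $\lambda_j=0$.

In the remaining case $\Re\lambda_j\ne0$, and at least two spaces $E_j^0$ are nonzero. By \eqref{ends}, each of them accounts for at least two integer solutions of $\rho(k)=\Re\lambda_j$, and different spaces account for different solutions. There are at most four solutions. So exactly two spaces, say $E_1^0$ and $E_2^0$, are nonzero. All nonzero elements of $E_j^0$ have the same extreme frequencies $k_j^\pm$, and these four integers are distinct. In particular an element of $E_j^0$ is determined by its coefficient at $k_j^+$, so $E_j^0$ is spanned by one function $p_j$.

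Let $\beta$ have no zeros on $[-k_0,k_0]$. If the images of $p_1$ and $p_2$ under $\mathcal G_\beta$ are proportional, then
\[
\frac{\beta(k_1^+)\hat p_1(k_1^+)}{\beta(k_1^-)\hat p_1(k_1^-)}=\frac{\beta(k_2^+)\hat p_2(k_2^+)}{\beta(k_2^-)\hat p_2(k_2^-)} .
\]
We choose $\beta(k_1^+)\ne0$ so that this fails.

\smallskip
\emph{Step 3: the other eigenfunctions.} Let $d_0=\max_{i,j}|n_i-n_j|$. There is a finite set $Z$ of integers outside $[-k_0-d_0,k_0+d_0]$, more than $d_0$ apart from each other, such that every $p\in E_{\lambda_j}$ with $\hat p|_Z=0$ lies in $E_j^0$. To construct it, start with the empty set. Whenever some $p\in E_{\lambda_j}\setminus E_j^0$ has $\hat p|_Z=0$, add a sufficiently distant $k$ with $\hat p(k)\ne0$. Each addition lowers the dimension of one of the spaces $\{p\in E_{\lambda_j}:\hat p|_Z=0\}$, so the process stops.

Extend $\beta$ from $[-k_0,k_0]$ by $1$ on $Z$ and by $0$ elsewhere. For $k\in Z$, the entry of $\mathcal G_\beta(p_1,\dots,p_J)$ with index $k+n_j$ is $\hat p_j(k)$. The kernel of $\mathcal G_\beta$ therefore lies in $\bigoplus_jE_j^0$, and it is trivial by Step 2.
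\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Fix a resonant family. For $i=1$, the left-hand side of \eqref{invisible} has Fourier coefficients $\mathcal G_{\beta_1}(p_1,\dots,p_J)$. By Proposition~\ref{algebra}, some maximal minor $\Delta$ of $\mathcal G_\beta$ is a nonzero polynomial in finitely many variables $\beta(-k_1),\dots,\beta(k_1)$. It is homogeneous, so it remains nonzero when we set $\beta(0)=1$. After the further substitution $\beta(-k)=\overline{\beta(k)}$, it vanishes on no nonempty open subset of $\mathbb C^{k_1}$.

The vectors $(\beta_1(1),\dots,\beta_1(k_1))$ with $b_1\in\mathcal P(\omega_1)$ form a convex set with nonempty interior. Otherwise they would lie in a real hyperplane, and a non-constant trigonometric polynomial would be constant on $\omega_1$. Hence $\Delta\ne0$ at some $b^*\in\mathcal P(\omega_1)$. Along the segment from any $b_1$ to $b^*$, the minor is a nonzero polynomial in one variable. So $\{\Delta\ne0\}$ is open and dense in $\mathcal P(\omega_1)$. The same argument applies to each condition $\beta_1(k)\ne0$.

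There are only countably many of these conditions. For $b_1$ in a residual set, therefore, $\beta_1$ has no zeros and $D(\Lambda,s)$ holds for all finite $\Lambda$ and all $s\ne0$. This gives (G), and also $D(\Lambda_\gamma,c)$ if $c\ne0$.

Now let $c=0$ and $\lambda\in\Lambda_\gamma$, and let $p_1,\dots,p_d$ be a basis of $E_\lambda$. By the proof of Proposition~\ref{analytic}, $\det(p_j(x_i))\ne0$ for some interior points $x_i$ of $\omega_i$. Thus $\det(\int p_j\,db_i)_{i,j\le d}\ne0$ for densities concentrated near these points. By the argument with segments, this holds on an open dense subset of $\prod_i\mathcal P(\omega_i)$. Intersecting over $\lambda$ gives $D(\Lambda_\gamma,0)$.

Theorem~\ref{main} now yields global stabilisation. The lower bound for $c=0$ was noted at the start of this section. For $c\ne0$ at least one actuator is needed, because the uncontrolled equation conserves the mean.
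\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that, under hypothesis (G), global exponential stabilisation of a steady state or travelling wave of the generalised KS equation needs no more actuators than local stabilisation. The relevant quantities are the multiplicities and resonances of the eigenvalues, and the number of unstable modes plays no role. The hypothesis holds for Dirac actuators when there is no nonzero imaginary eigenvalue, and also for the flat state. It holds for four generically placed Dirac actuators when $\mu=0$, and for one generic smooth actuator whenever the profile is non-constant.

The small number of actuators has a price. The feedback requires the full state and a large temporary change of the mean, and the last part of the transfer control is open-loop. The constant in \eqref{decay} is therefore likely to be very large when $\nu$ is small. We have not estimated it, and we have not studied robustness to errors in the parameters.

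Several questions remain open. We do not know whether one Dirac actuator satisfies (G) for every non-constant wave with nonzero imaginary eigenvalues, or whether $m_\gamma$ is bounded independently of the parameters when $\mu>0$. It would also be useful to know whether a linear feedback can achieve global stabilisation with equally few actuators.

\end{document}
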